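\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\lthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newcommand{\llem}[2]{\inbox{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lcor}[2]{\inbox{\begin{corollary}\label{#1}\rm #2\end{corollary}}}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calN}{{\cal N}}
\newcommand{\eps}{\epsilon}
\newcommand{\tg}{\widetilde g}
\newcommand{\tchi}{\widetilde\chi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

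\title{Optimality of Adagrad and the price of\\ objective-function-free
optimization\\ for nonconvex problems with bound constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deterministic complexity of finding an $\eps$-approximate critical point of
a smooth nonconvex function on $[0,1]^n$ is determined when each gradient
component is known to relative accuracy $\tau$. For every fixed $n\geq6$, it is
of order $\tau\eps^{-2}+\eps^{-2(n-1)/(n+1)}$. This holds up to constants when
the first term dominates, and up to logarithms otherwise. The main result is the
lower bound $\tau\eps^{-2}$. With exact data, the exponent is known to be less
than two in every fixed dimension. Any fixed relative error raises it to two as
soon as $n\geq4$. In the presence of such errors, Adagrad with bounds is
therefore optimal in order among all deterministic methods from dimension six
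on, and doing without exact function values has a polynomial cost.
\end{abstract}

\section{Introduction}

Adagrad \cite{DHS} and its relatives minimize a function without ever computing
it, a feature known as Objective Function Free Optimization (OFFO). Gratton,
Jerad and Toint \cite{GJT} extended this approach to nonconvex problems with
bounds. Their {\sf ASTR1B} algorithm reaches criticality $\eps$ in
$\calO(\eps^{-2})$ iterations, and their experiments show it to be almost
unaffected by relative perturbations of the gradient's components. This raises
two questions. Can another method that tolerates such perturbations be faster on
a box? And is anything lost by giving up function values?

The known sharpness results do not answer them. The slow examples of
\cite{CGT,GJT} concern particular algorithms and have unbounded iterates. Lower
bounds of order $\eps^{-2}$ for general algorithms need either the dimension
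\cite{CDHS} or the diameter of the domain \cite{CBS,OPW} to grow as $\eps$
decreases. On a fixed box in fixed dimension, the exponent two is in fact
\emph{never} optimal if values and gradients are exact. Vavasis \cite{Vav}
obtained $\calO(\eps^{-2n/(n+2)})$, and Bubeck and Mikulincer \cite{BM} reduced
the exponent to
\[
p_n=\frac{2(n-1)}{n+1}<2 .
\]
Ou, Paudice and Wang \cite{OPW} recently proved that $p_n$ is the optimal
deterministic exponent for all $n\geq4$. The case $n=2$ is settled in \cite{HZ}.

We show that this conclusion does not survive relative errors, however small.
If the gradient's components carry relative errors of at most $\tau$, every
deterministic algorithm needs a multiple of $\tau\eps^{-2}$ evaluations on the
unit cube of $\R^6$, even when it also receives function values of accuracy
$\tau$. We match this bound in both $\eps$ and $\tau$ with an OFFO method, and we
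check that {\sf ASTR1B} keeps its $\calO(\eps^{-2})$ complexity under these
errors. For fixed $\tau>0$ and $n\geq6$, the answer to the first question is thus
negative, while the answer to the second is that a factor $\eps^{-4/(n+1)}$ is
lost. As in the classical analysis of inexact gradients \cite{Carter}, the errors
are bounded but otherwise arbitrary. They are not the independent Gaussian
variables used in the experiments of \cite{GJT}.

The lower bound is proved in two stages. We first show that, in a planar square
of side $\calO(q)$, the minimizer of a function with \emph{bounded} gradient can
evade $q$ exact gradient evaluations. A solution that moves away from the queries
is an idea from fixed-point lower bounds \cite{HPV}, and the resulting pursuit is
reminiscent of \cite{Conway}. The freedom to alter a function between gradient
queries was exploited on the real line in \cite{CBS}. We then fold this square
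into a six-dimensional cube of side $\calO(\sqrt q)$, at the bottom of a valley
whose walls are steep enough for relative errors to conceal everything but its
floor. The folding is inspired by Whitney's arc of critical points \cite{Whit}
and by snowflake embeddings \cite{Ass}.

Section~\ref{prob-s} describes the problem and states the results. The upper
bounds are proved in Section~\ref{upper-s}. The planar construction is the
subject of Section~\ref{plane-s} and its folding that of Section~\ref{fold-s}.
Section~\ref{concl-s} concludes, and two technical lemmas are proved in the
Appendix.

\section{Bound-constrained minimization with inexact gradients}\label{prob-s}

We consider the problem
\[
\min_{x\in\calF}f(x),\qquad \calF=[0,1]^n,
\]
under the following assumptions, in which $\tau\in[0,\frac12]$ and $\|\cdot\|$ is
the Euclidean norm.
\begin{description}
\item[AS.1:] $f$ is differentiable in a neighbourhood of $\calF$, and its
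  gradient $g$ satisfies $\|g(x)-g(y)\|\leq\|x-y\|$ for all $x,y\in\calF$.
\item[AS.2:] An evaluation at $x\in\calF$ returns $\widetilde f(x)$ and $\tg(x)$
  such that
  \[
  |\widetilde f(x)-f(x)|\leq\tau\min[1,|f(x)|],\qquad
  |\tg_i(x)-g_i(x)|\leq\tau|g_i(x)|\quad(i=1,\ldots,n).
  \]
\end{description}
In particular, the signs of the partial derivatives are returned exactly. A
deterministic algorithm chooses each point of $\calF$ as an arbitrary function of
$\eps$, $\tau$ and the earlier answers. We count its output as a last evaluation.
It is an OFFO algorithm if it ignores $\widetilde f$.

Let $\delta_i(x)=x_i$ if $g_i(x)>0$ and $\delta_i(x)=1-x_i$ otherwise. The
criticality measure of \cite{GJT} is $\|\chi(x)\|$, where
$\chi_i(x)=\delta_i(x)|g_i(x)|$. That of \cite{OPW} is the distance $\rho(x)$
from $-g(x)$ to the normal cone of $\calF$ at $x$. They satisfy
\[
\|\chi(x)\|^2\leq\sum_{i:\,\delta_i(x)>0}g_i(x)^2=\rho(x)^2 .
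\]
We prove the lower bound for the smaller measure and the matching upper bound for
the larger one.

\lthm{lower}{
(i) There is a universal constant $\kappa>0$ with the following property. Let
$n\geq6$, $\tau\in(0,\frac12]$ and $\eps\in(0,\kappa\tau]$. For every
deterministic algorithm, there exist a $C^\infty$ function $f$ satisfying AS.1,
with $1\leq f\leq3$ and $\|g\|\leq1$ on $\calF$, and evaluations satisfying AS.2,
such that $\|\chi(x)\|>\eps$ at each of the first
\[
\left\lceil\kappa\,\tau\,\eps^{-2}\right\rceil
\]
points evaluated by the algorithm.

(ii) For $n\geq4$ and every $\zeta\in(0,1)$, the same holds for the first
$\lceil\kappa\,\tau^{1-\zeta}\eps^{-2+\zeta}\rceil$ points, where $\kappa$ now
depends on $\zeta$.}

\lthm{upper}{
Suppose that AS.1 and AS.2 hold, that $n\geq4$ and that $\eps\in(0,1]$. Then a
deterministic OFFO algorithm finds $x\in\calF$ with $\rho(x)\leq\eps$ in
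$\calO(\tau\eps^{-2}+\eps^{-p_n})$ evaluations, the constant depending only on
$n$.}

Let $\calN_n(\eps,\tau)$ be the least number of evaluations with which a
deterministic algorithm can guarantee $\rho(x)\leq\eps$ under AS.1 and AS.2.
Theorem~2 of \cite{OPW} states that, for $n\geq4$ and small $\eps$,
$\calN_n(\eps,0)$ is at least a multiple of $\eps^{-p_n}$ divided by a power of
$\log(1/\eps)$. Exact answers satisfy AS.2 for every $\tau$, and
$\tau\eps^{-2}=\eps^{-p_n}$ when $\tau=\eps^{4/(n+1)}$. Combining the three
results gives the following.

\lcor{law}{
Fix $n\geq6$ and let $\eps$ be sufficiently small. Then, uniformly in $\tau$,
\[
\calN_n(\eps,\tau)=\left\{\begin{array}{ll}
\Theta(\tau\,\eps^{-2}) & \mbox{if }\ \eps^{4/(n+1)}\leq\tau\leq\frac12,\\[1ex]
\widetilde\Theta(\eps^{-p_n}) & \mbox{if }\ 0\leq\tau\leq\eps^{4/(n+1)},
\end{array}\right.
\]
where the tilde allows for logarithmic factors. Both orders are attained by an
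OFFO algorithm.}

\section{Adagrad and a cutting method with inexact gradients}\label{upper-s}

We start with Adagrad. Set $\tchi_{i,k}=\delta_i(x_k)|\tg_i(x_k)|$ and fix
$\varsigma\in(0,1]$. The purely first-order version of {\sf ASTR1B} with Adagrad
weights, run on the inexact gradients, is the iteration $x_{k+1}=x_k+s_k$ with
\begin{equation}\label{adag}
s_{i,k}=-\sgn(\tg_i(x_k))\min\left[\frac{\tchi_{i,k}}{w_{i,k}},\delta_i(x_k)\right],
\qquad
w_{i,k}^2=\varsigma+\sum_{j=0}^k\tchi_{i,j}^2 .
\end{equation}
The argument of \cite{GJT} needs little change.

\llem{adag-l}{
Suppose that AS.1 and AS.2 hold. Then the iterates \eqref{adag} satisfy
$\sum_{k\geq0}\|\chi(x_k)\|^2\leq\kappa_{\rm adag}$, where $\kappa_{\rm adag}$
depends only on $n$, $\varsigma$ and an upper bound on $f(x_0)-\min_\calF f$.}

\begin{proof}
Since $\tchi_{i,k}\leq w_{i,k}$ and $\delta_i\leq1$, we have
$|\tg_i(x_k)s_{i,k}|\geq\tchi_{i,k}^2/w_{i,k}$. By AS.1 and AS.2,
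\[
f(x_{k+1})\leq f(x_k)-\frac23\sum_{i=1}^n\frac{\tchi_{i,k}^2}{w_{i,k}}
+\frac12\sum_{i=1}^n\frac{\tchi_{i,k}^2}{w_{i,k}^2}.
\]
Now $\sum_{j\leq k}\tchi_{i,j}^2/w_{i,j}\geq w_{i,k}-\sqrt\varsigma$ and
$\sum_{j\leq k}\tchi_{i,j}^2/w_{i,j}^2\leq\log(w_{i,k}^2/\varsigma)$. Summing over
the iterations therefore gives
\[
\sum_{i=1}^n\left[\frac23(w_{i,k}-\sqrt\varsigma)-\log\frac{w_{i,k}}{\sqrt\varsigma}\right]
\leq f(x_0)-\min_\calF f .
\]
Each bracket is bounded below and tends to infinity with $w_{i,k}$, so the weights
are bounded. We conclude using $\chi_i(x_k)\leq2\tchi_{i,k}$.
\end{proof}

Hence one of the first $\calO(\eps^{-2})$ iterates has $\|\chi\|\leq\eps$. By
Theorem~\ref{lower}, \emph{no deterministic method improves on this order when
$n\geq6$ and $\tau>0$ is fixed}.

To obtain the right dependence on $\tau$, we adapt the cut-and-flow method of
\cite{BM}, summing its costs over shrinking boxes as in \cite{OPW}. Function
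values are replaced by integrals of the gradient, whose nodes are allocated by
level as in multilevel quadrature \cite{Hein}. A \emph{projected step} from $x$
leads to $x^+=P_\calF(x-\frac23\tg(x))$, where $P_\calF$ is the projection on
$\calF$.

\llem{step}{
Suppose that AS.1 and AS.2 hold. Then $f\leq f(x)$ on the segment $[x,x^+]$,
\[
f(x^+)\leq f(x)-\tfrac12\|x^+-x\|^2
\qquad\mbox{and}\qquad \rho(x^+)\leq4\|x^+-x\| .
\]}

\begin{proof}
Write $s=x^+-x$ and $\frac23\tg_i(x)=\lambda_ig_i(x)$ with
$\lambda_i\in[\frac13,1]$. Then $g_i(x)s_i\leq-s_i^2/\lambda_i\leq-s_i^2$. Thus
$f(x+\theta s)\leq f(x)-(\theta-\frac12\theta^2)\|s\|^2$ for $\theta\in[0,1]$. The
vector with components $-g_i(x)-s_i/\lambda_i$ is normal to $\calF$ at $x^+$, and
its distance to $-g(x^+)$ is at most $\|s\|+3\|s\|$.
\end{proof}

\inbox{{\bf Algorithm 3.1: Cut and flow without function values}
\begin{description}
\item[Step 0: Initialization.] Evaluate $\tg$ at one point. Fix each variable with
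  $|\tg_i|>2\sqrt n$ at the bound towards which $-\tg_i$ points. Let $R$ be the
  resulting face of $\calF$ and choose $x\in R$.
\item[Step 1: Cut.] Let $h$ be the longest side of $R$. If
  $h\leq\eps/(4\sqrt n)$, return $x^+$. Otherwise let $S$ be the section of $R$
  that bisects a longest side, let $J\geq0$ be the least integer with
  $2^J\geq(h/\eps)^{2/(n+1)}$, and set $E=10n^2(\tau h+4^{-J}h^2)$.
\item[Step 2: Integration.] For $0\leq j\leq J$, let $G_j$ be the grid dividing
  each side of $S$ into $2^j$ equal parts, and let $G_{-1}=\{x\}$. Join each point
  of $G_j$ to a nearest point of $G_{j-1}$, and integrate $\tg$ along this segment
  by the rectangle rule with $5^{J-j}$ nodes. Add these integrals to obtain
  estimates of $f(z)-f(x)$ for all $z\in G_J$. If the smallest estimate is at
  most $-E$, replace $x$ by the corresponding $z$.
\item[Step 3: Flow.] Update $x$ by $\lfloor96E/\eps^2\rfloor+1$ projected steps. If
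  one of them has length at most $\eps/4$, return its end point.
\item[Step 4: New box.] Replace $R$ by the half bounded by $S$ that contains $x$,
  and go to Step~1.
\end{description}}

\begin{proof}[Proof of Theorem~\ref{upper}]
Each $g_i$ varies by at most $\sqrt n$ on $\calF$. The derivatives in the
variables fixed in Step~0 thus have constant sign, so these variables never move
and do not contribute to $\rho$. We ignore them and write $\calF$ for the
remaining face. The other derivatives are bounded by $5\sqrt n$ in absolute
value.

We show by induction that $x\in R$ and that $f>f(x)$ on the boundary of $R$
relative to $\calF$. A segment of level $j$ in Step~2 has length at most
$\sqrt n\,h2^{-j}$. The error in each estimate is therefore at most
\[
\sum_{j=0}^J\left(5n^{3/2}\tau h2^{-j}+\tfrac12nh^24^{-j}5^{j-J}\right)\leq E .
\]
So Step~2 does not increase $f(x)$, and ends with $f(x)\leq\min_{G_J}f+2E$. At a
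minimizer of $f$ on $S$, the gradient is orthogonal to the smallest face of $S$
containing that minimizer. This face contains a point of $G_J$ within distance
$\sqrt n\,h2^{-J}$ of it, whence $\min_{G_J}f\leq\min_Sf+E$.

By Lemma~\ref{step} and the induction hypothesis, projected steps stay in $R$. If
Step~3 does not return, each of its steps decreases $f$ by at least $\eps^2/32$.
The total decrease then exceeds $3E$, so that $f(x)<\min_Sf$. This completes the
induction. The step taken on termination in Step~1 also stays in $R$ and so has
length at most $\eps/4$. Lemma~\ref{step} shows that every returned point has
$\rho\leq\eps$.

Because $2^{n-1}>5$, Step~2 uses
$\sum_j(2^j+1)^{n-1}5^{J-j}=\calO(2^{J(n-1)})$ evaluations. A pass through
Steps~1--4 thus costs $\calO((h/\eps)^{p_n}+\tau h\eps^{-2})$. The result follows
because $h$ is halved at least once every $n$ passes.
\end{proof}

If exact values of $f$ are available, they can be used in Step~2 and the term
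$\tau h$ can be dropped from $E$. The cost is then $\calO(\eps^{-p_n})$ for every
$\tau\leq\frac12$. Comparing with Theorem~\ref{lower} gives the factor
$\eps^{-4/(n+1)}$ announced in the introduction.

\section{A hard planar problem with bounded gradient}\label{plane-s}

In this section, $|\cdot|$ is the maximum norm on $\R^2$ and
$Q(t,r)=\{u\mid|u-t|\leq r\}$. Our aim is the following result on exact gradients.
The bound on $\nabla H$ is what will make the folding possible.

\lthm{plane}{
There is a universal constant $\kappa_H\geq1$ such that, for each integer
$q\geq1$, one can answer any $q$ points $t\in\R^2$, presented one at a time, by
vectors $v\in\R^2$ with the following properties.
\begin{enumerate}
\item[(i)] For each pair $(t,v)$, there is a $j\in\{1,2\}$ such that $|v_j|\geq1$
  and either $|t_j|\leq\kappa_Hq$ or $t_jv_j>0$.
\item[(ii)] After the last answer, there is a $C^\infty$ function $H$ on $\R^2$
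  with $H(0)=0$, $\|\nabla H\|\leq\kappa_H$ and $\|\nabla^2H\|\leq\kappa_H$, such
  that $\nabla H(t)=v$ for all $q$ pairs.
\end{enumerate}}

The minimizer of $H$ will travel along a curve that avoids dense clusters of
earlier queries. For a finite set $O\subset\R^2$, define
\[
D_O(t)=\sup_{r>0}\frac{\#(O\cap Q(t,r))}{r}.
\]
A \emph{track from $t$} is a curve $s\mapsto t+(s,\varphi(s))$, $s\geq0$, where
$\varphi$ is continuous and piecewise linear with slopes in $[1,2]$, and
$\varphi(0)=0$. We shall use Vitali's lemma: any family of intervals or squares
of bounded radii has a disjoint subfamily whose members, dilated five times about
their centres, cover the whole family.

\llem{track}{
Let $\kappa_0=10^5$. If $D_O(t)\leq\beta\leq\frac14$, there is a track from $t$
along which $D_O\leq\kappa_0\beta$.}

\begin{proof}
Take $t=0$. We use the vertices $0$ and $(2^j,2^j\sigma_j)$, $j\geq0$, with
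$\sigma_j\in I=[\frac43,\frac53]$. The slopes $\sigma_0$ and
$2\sigma_{j+1}-\sigma_j$ then lie in $[1,2]$. Points of $O$ have norm at least
four, and points $u$ of the first segment have norm at most two. If $Q(u,r)$
meets $O$, it is thus contained in $Q(0,2r)$. Hence $D_O\leq2\beta$ on that
segment.

Let $j\geq0$ and $E_j=\{u\in Q(0,2^{j+2})\mid D_O(u)>\kappa_0\beta\}$. For each
$u\in E_j$ there is an $r$ with
\[
\kappa_0\beta r<\#(O\cap Q(u,r))\leq\beta(r+2^{j+2}),
\]
and so $r\leq2^{j+2}$. Since $Q(0,2^{j+3})$ contains at most $2^{j+3}\beta$ points
of $O$, Vitali's lemma covers $E_j$ by finitely many squares $Q(u_l,5r_l)$ with
$\sum_lr_l\leq2^{j+3}/\kappa_0$.

Call $(\sigma,\sigma')\in I^2$ \emph{blocked} at level $j$ if the segment from
$(2^j,2^j\sigma)$ to $(2^{j+1},2^{j+1}\sigma')$ meets one of these squares. If it
meets the $l$-th, its height at the abscissa in $[2^j,2^{j+1}]$ nearest to that of
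$u_l$ is within $15r_l$ of the height of $u_l$. For $(\sigma,\sigma')$ uniform on
$I^2$, the height at a fixed abscissa has density at most $6\cdot2^{-j}$, because
one of its two coefficients is at least $2^{j-1}$. The proportion of blocked pairs
is therefore at most $\sum_l180\,r_l2^{-j}\leq1440/\kappa_0<1/16$.

Call $\sigma$ \emph{good} at level $j$ if $(\sigma,\sigma')$ is blocked for at
most a quarter of the $\sigma'\in I$. By Markov's inequality, at least three
quarters of $I$ is good. We may thus choose $\sigma_0$ good at level $0$ and then,
inductively, $\sigma_{j+1}$ good at level $j+1$ with $(\sigma_j,\sigma_{j+1})$ not
blocked at level $j$.
\end{proof}

Now let $A(s)=(s,\varphi(s))$ be a track from the origin, extended by
$\varphi(s)=s$ for $s<0$, and let $O$ be a finite ordered set of
\emph{obstacles}. We attach to these data a function $\alpha$. It may be pictured
as the arrival time of two fronts that meet on the track and cross the squares
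$Q(o,1)$, $o\in O$, instantly. Set
\[
a_1(t)=t_1,\qquad a_2(t)=\varphi^{-1}(t_2),
\]
\[
c_1(u)=2|u_1|+\max[-u_2,0],\qquad c_2(u)=2|u_2|+\max[-u_1,0],
\]
and say that $a_j$ has \emph{colour} $j$. Each obstacle $o$ will be labelled with
a time $T_o$ and a colour $j$, which define the function of colour $j$
\[
b_o(t)=T_o+\min_{u\in Q(o,1)}c_j(t-u).
\]
The labels are assigned one at a time, as in Dijkstra's algorithm. Consider the
values taken on the squares $Q(o,1)$ of the unlabelled obstacles by $a_1$, $a_2$
and the functions of the labelled obstacles. Choose an obstacle $o$ and a function
giving the least of these values, breaking ties in a fixed order. Let $T_o$ be
that value. The function is called the \emph{parent} of $o$, and $o$ inherits its
colour. When all obstacles are labelled, let $\alpha_j$ be the minimum of the
functions of colour $j$, and let $\alpha=\min[\alpha_1,\alpha_2]$. This
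construction has three properties.
\begin{description}
\item[P.1:] $\alpha_1$ and $\alpha_2$ are 3-Lipschitz for $|\cdot|$. Moreover
  $\alpha_1$ is nonincreasing in $t_2$ and $\alpha_2$ is nonincreasing in $t_1$.
\item[P.2:] $\alpha=T_o$ on $Q(o,1)$ for every obstacle $o$.
\item[P.3:] The set $\{\alpha\leq T\}$ and the values of $\alpha$ on it are
  unchanged if we modify the track for $s>T$ and append obstacles whose squares do
  not meet this set.
\end{description}
Indeed, P.1 holds for each of the functions involved. Since $b_o\geq T_o$, times
are assigned in nondecreasing order. All the functions are therefore at least
$T_o$ on $Q(o,1)$, where $b_o=T_o$, and this gives P.2. Finally, the modifications
in P.3 affect neither the sets $\{a_j\leq T\}$ nor the values of $a_j$ on them. By
induction, the labelling is the same as long as the times do not exceed $T$, and
the functions created afterwards exceed $T$ everywhere.

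The next lemma shows that sparse obstacles do not change the place where the
fronts meet.

\llem{meet}{
Suppose that
\begin{equation}\label{sparse}
\#\{o\in O\mid T_o\leq s,\ |o-A(s)|\leq r\}\leq\frac r{108}
\qquad(s\in\R,\ r>0).
\end{equation}
If $\alpha_1(u)=\alpha_2(u)=s$, then $u=A(s)$ and $\alpha=\min[a_1,a_2]$ on
$Q(u,2)$.}

\begin{proof}
For any $t$, put $e(t)=t-A(\alpha(t))$. Its components are nonnegative because
$a_j(t)\geq\alpha(t)$. We claim that, if $\alpha(t)=b_o(t)$ for an obstacle $o$ of
colour $j$, then
\begin{equation}\label{claim}
|e(t)|\geq100\qquad\mbox{and}\qquad e_j(t)\leq|e(t)|/25 .
\end{equation}
Let $s'=\alpha(t)$. Following parents back from $o$ gives distinct obstacles
$o_1,\ldots,o_k=o$ of colour $j$, with times at most $s'$, the parent of $o_1$
being $a_j$. There is thus a polygonal path to $t$ from a point of $Q(o_1,1)$ at
which $a_j=T_{o_1}$. It alternates $k$ moves within the squares $Q(o_l,1)$, each of
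norm at most two, with $k$ moves whose costs $c_j$ add up to
$\Delta=s'-T_{o_1}$. Since $a_j$ is a 1-Lipschitz function of the $j$-th
coordinate,
\[
s'\leq a_j(t)\leq T_{o_1}+2k+\tfrac12\Delta=s'+2k-\tfrac12\Delta .
\]
Hence $\Delta\leq4k$ and $e_j(t)\leq2(a_j(t)-s')\leq4k$.

By P.2, $a_i(o_l)\geq T_{o_l}\geq s'-\Delta$ for $i=1,2$ and all $l$. Also, a move
decreases each coordinate by at most its cost. Therefore
\[
A_i(s')-8k\leq(o_l)_i\leq t_i+2k+\Delta\leq t_i+6k .
\]
All $k$ obstacles thus lie within $|e(t)|+8k$ of $A(s')$, and \eqref{sparse} gives
$100k\leq|e(t)|$. This proves \eqref{claim}.

At the point $u$, a function of each colour equals $\alpha(u)$. For each $j$ we
thus have $e_j(u)=0$ or $e_j(u)\leq|e(u)|/25$, so that $e(u)=0$. If $t\in Q(u,2)$,
then $|\alpha(t)-s|\leq6$ by P.1, and hence $|e(t)|\leq14$. By \eqref{claim}, no
$b_o$ equals $\alpha$ at $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{plane}]
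Let $\beta=1/(108\kappa_0)$ and $M=7+6/\beta$. Fix a $C^\infty$ probability density
$\psi$ supported in the interior of $Q(0,1)$. We maintain a time $T$, a track $A$
and a set $O$ such that $D_O(A(T))\leq\beta/2$. Initially $T=0$, $O$ is empty and
$A$ is arbitrary. These data define
\begin{equation}\label{Hdef}
H(t)=\int\psi(t-u)\,\big(u_1+u_2-8\min[\alpha(u),T]\big)\,du .
\end{equation}
A query $t$, with $Q=Q(t,1)$, is treated as follows.
\begin{enumerate}
\item If $|t-A(T)|\geq2/\beta$ and $\alpha>T$ on $Q$, we say that $t$ is
  \emph{early} and append it to $O$. In all cases, $D_O(A(T))\leq\beta$.
\item We replace the track beyond $A(T)$ by one given by Lemma~\ref{track}.
\item We increase $T$ to the first $T'\geq T+M$ such that $D_O(A(T'))\leq\beta/2$.
  It exists because $D_O$ is continuous along the track and tends to zero.
\item We answer $v=\nabla H(t)$, using the updated data.
\end{enumerate}

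\emph{Consistency.} If $t$ is early, P.2 shows that $\nabla H(t)=(1,1)$ from then
on. Otherwise, P.1 and $\alpha(A(T))\leq T$ give
$\alpha\leq T+6+6/\beta<T'$ on $Q$. By P.3, the values of $\alpha$ on $Q$ never
change after the answer is given. In both cases, $v$ is the gradient at $t$ of the
final function \eqref{Hdef}. This function is the convolution of $\psi$ with a
function whose Lipschitz constant is universal. Subtracting $H(0)$ gives (ii).

\emph{Length of the track.} From now on, all data are the final ones. Apart from
$M$ units per query, time only elapses while $D_O(A(s))>\beta/2$. Each such $s$ is
the centre of an interval of some radius $r$ containing the first coordinates of
more than $\beta r/2$ obstacles. By Vitali's lemma these $s$ have measure at most
$20q/\beta$, so that
\begin{equation}\label{Tbound}
T\leq(M+20/\beta)\,q .
\end{equation}

\emph{Property (i).} By P.2 and P.3, $T_o$ exceeds the time at which $o$ was
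appended. An obstacle with $T_o\leq s$ was thus present when $A(s)$ was last
chosen, and Lemma~\ref{track} yields \eqref{sparse}.

An early query has $t_1>0$ and $v=(1,1)$, so (i) holds. For any other query,
$\alpha<T$ on $Q$. Observe that, if $\alpha=\min[a_1,a_2]$ on $Q$, then $\alpha$
increases at rate at least $\frac12$ along $(1,1)$, and so
\begin{equation}\label{neg}
v_1+v_2\leq-2 .
\end{equation}

Suppose first that $\min[t_1,t_2]<-1$. As the $b_o$ are positive,
$\alpha=\min[a_1,a_2]<0$ on $Q$, and \eqref{neg} gives a $j$ with $v_j\leq-1$.
Then $a_j=\alpha$ somewhere in $Q$, for otherwise $v_j=1$. Hence $t_j<1$, which
implies (i).

Suppose now that $t_1,t_2\geq-1$. If $\alpha=\alpha_1$ on all of $Q$, then
$v_2\geq1$ by P.1, and (i) holds. The case $\alpha=\alpha_2$ is symmetric. In the
remaining case, $\alpha_1=\alpha_2$ at some point of $Q$. By Lemma~\ref{meet},
\eqref{neg} holds and this point is $A(s)$ for some $s<T$. Thus
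$-1\leq t_1,t_2\leq2T+1$, and (i) follows from \eqref{Tbound}.
\end{proof}

\section{Folding the planar problem into a box}\label{fold-s}

We prove both parts of Theorem~\ref{lower} together, taking $m=3$ for (i) and
$m=2$ for (ii). We write $X\lesssim Y$ if $X\leq CY$ for a constant $C$ that is
independent of $\eps$, $\tau$, the algorithm and the scale $N$ introduced below.
It may depend on $\zeta$ when $m=2$. We write $X\asymp Y$ if
$X\lesssim Y\lesssim X$. The first lemma provides a long valley in a small ball.

\llem{valley}{
There exist $b\in(0,1)$, $r_0>0$ and $\sigma$, with $\sigma=2$ if $m=3$ and
$\sigma\in(2-\zeta,2)$ if $m=2$, such that the following holds for each
$N\in\{1,b^{-1},b^{-2},\ldots\}$. There are a $C^\infty$ function $\Phi$ on $\R^m$
and a smooth embedded unit-speed curve $\gamma:\R\to\R^m$, with image $\Gamma$,
such that
\begin{enumerate}
\item[(a)] $\Phi\asymp\dist(\cdot,\Gamma)^2$ and
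  $\|\nabla\Phi\|\asymp\dist(\cdot,\Gamma)$, while
  $\|\nabla^2\Phi\|+\|\nabla^3\Phi\|\lesssim1$;
\item[(b)] $\Phi(x)=x_2^2+\cdots+x_m^2$ for $\|x\|\geq N$, and there is an
  $\ell\asymp N^\sigma$ such that $\|\gamma(t)\|\leq N$ for $|t|\leq\ell$ and
  $\gamma(t)=\sgn(t)(N+|t|-\ell)e_1$ for $|t|\geq\ell$;
\item[(c)] $|t-t'|\lesssim\|\gamma(t)-\gamma(t')\|+\|\gamma(t)-\gamma(t')\|^2$ for
  all $t,t'$;
\item[(d)] each $x$ with $\dist(x,\Gamma)<r_0$ has a unique nearest point on
  $\Gamma$, whose parameter is a smooth function of $x$ with first and second
  derivatives $\lesssim1$.
\end{enumerate}}

\begin{proof} See Appendix~\ref{valley-a}. \end{proof}

Write $x=(x',x'')\in\R^m\times\R^m$ and set
\[
\Psi(x)=\Phi(x')+\Phi(x''),\qquad d(x)=\dist(x,\Gamma\times\Gamma).
\]
Let $t(x)\in\R^2$ be the parameters of a nearest point of $\Gamma\times\Gamma$.
We wish to add a small multiple of a planar function of $t(x)$ to $\Psi$. The walls of
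the valley would hide this term from an algorithm subject to errors relative to the
norm of the gradient. But AS.2 is more demanding, since it allows no error in a
component that vanishes. The second lemma deals with this by corrugating the
walls.

\llem{mask}{
Let $\mu>0$. There are a $C^\infty$ function $W$, a discrete set
$Z\subset\{d\geq r_0/2\}$ and a $C^\infty$ partition of unity
$\theta_0+\sum_{z\in Z}\theta_z=1$ on $\R^{2m}$ such that, with constants that may
depend on $\mu$,
\begin{enumerate}
\item[(a)] $\|\nabla W\|\leq\mu d$ and $\|\nabla^2W\|\lesssim1$;
\item[(b)] $\theta_0=0$ where $d\geq r_0/2$, and there is an $r_1\gtrsim1$ such that
  $W=0$ and $\theta_0=1$ where $d\leq r_1$;
\item[(c)] $\theta_z$ is supported within distance $d(z)/2$ of $z$, the supports
  have bounded overlap, and $\|\nabla^j\theta_z\|\lesssim d(z)^{-j}$ for $j=1,2$;
\item[(d)] if $\partial_i\theta_z(x)\neq0$ for some $z\in Z$, then
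  $|\partial_i(\Psi+W)(x)|\gtrsim d(x)\gtrsim1$.
\end{enumerate}}

\begin{proof} See Appendix~\ref{mask-a}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
It suffices to treat $n=2m$, since $f$ can be taken independent of any further
variables. We choose, in this order, a small constant $\mu$, a large constant $K$
and a small constant $\kappa_1$, and we set
\[
\eta=\kappa_1\tau,\qquad
q=\left\lfloor\frac{\ell}{\kappa_H\eta}\right\rfloor\asymp\frac{N^\sigma}{\tau}.
\]
We work on the cube $[-4N,4N]^n$ and rescale at the end.

\emph{The objective function.} For $H$ as in Theorem~\ref{plane}(ii), put
$U(x)=\eta H(t(x)/\eta)$ and
\[
h(x)=\theta_0(x)U(x)+\sum_{z\in Z}\theta_z(x)U(z),\qquad F=\Psi+W+\eta h .
\]
By Lemma~\ref{valley}(d), $U$ is smooth on $\{d<r_0\}$, with
$\|\nabla U\|\lesssim1$ and $\|\nabla^2U\|\lesssim1/\eta$. If $x$ is in the support
of $\theta_z$, the points of $\Gamma\times\Gamma$ nearest to $x$ and $z$ are at most
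$3d(z)$ apart. Lemma~\ref{valley}(c) and the bound on $\nabla H$ then give
\begin{equation}\label{osc}
|U(z)-U(x)|\lesssim d(z)+d(z)^2\lesssim d(x)^2 .
\end{equation}
Since the functions $\theta$ add up to one,
\[
\nabla h=\theta_0\nabla U+V,\qquad
V(x)=\sum_{z\in Z}\big(U(z)-U(x)\big)\nabla\theta_z(x),
\]
where the first term is zero outside $\{d<r_0\}$. Likewise,
\[
\nabla^2h(x)=\theta_0\nabla^2U+\nabla\theta_0\nabla U^T+\nabla U\nabla\theta_0^T
+\sum_{z\in Z}\big(U(z)-U(x)\big)\nabla^2\theta_z(x).
\]
From \eqref{osc} and Lemma~\ref{mask}(c) we obtain $\|V\|\lesssim d$ and
$\|\nabla^2h\|\lesssim1/\eta$. On the cube we also have $d\lesssim N$ and
$\|t(x)\|\lesssim N^2$. It follows that, on the cube,
\begin{equation}\label{Fbounds}
\|\nabla^2F\|\lesssim1,\qquad\|\nabla F\|\lesssim N,\qquad|F|+|h|\lesssim N^2 .
\end{equation}

\emph{The answers.} When the algorithm queries $x$, we submit $t(x)/\eta$ to the
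rule of Theorem~\ref{plane}, receive $v$, and return
\[
\widetilde F(x)=(\Psi+W)(x),\qquad
\widetilde G(x)=\nabla(\Psi+W)(x)+\eta\,\theta_0(x)\big(v_1\nabla t_1(x)+v_2\nabla t_2(x)\big).
\]
After $q$ queries, we define $F$ using the function $H$ which that theorem
provides. Then $\nabla F-\widetilde G=\eta V$ at every queried point. If
$V_i(x)=0$, the $i$-th component of the answer is exact. If not,
Lemma~\ref{mask}(d) applies. As $\eta\|\nabla h\|\lesssim\eta(1+d)$, we then have
$|\partial_iF(x)|\gtrsim d(x)$ for $\kappa_1$ small, whereas
$\eta|V_i(x)|\lesssim\kappa_1\tau d(x)$. Reducing $\kappa_1$ if necessary, we
obtain in both cases that
\begin{equation}\label{err}
|\widetilde G_i(x)-\partial_iF(x)|\leq\tau|\partial_iF(x)|,\qquad
|\widetilde F(x)-F(x)|\leq\tau N^2 .
\end{equation}

\emph{No queried point is nearly critical.} We show that, at each queried $x$,
there is an $i$ such that
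\begin{equation}\label{noncrit}
|\partial_iF(x)|\gtrsim\eta,\qquad\mbox{and either}\quad|x_i|\leq2N
\quad\mbox{or}\quad x_i\,\partial_iF(x)>0 .
\end{equation}

Suppose first that $d(x)\geq K\eta$ and, without loss of generality, that
$\dist(x',\Gamma)\geq d(x)/\sqrt2$. By Lemma~\ref{valley}(a), there is an
$i\leq m$ with $|\partial_i\Phi(x')|\geq\kappa_2d(x)$, where $\kappa_2>0$ does not
depend on $\mu$. By Lemma~\ref{valley}(b), either $|x_i|\leq N$ or
$\partial_i\Phi(x')=2x_i$. Moreover, for a constant $C$ depending on $\mu$,
\[
\|\nabla F(x)-\nabla\Psi(x)\|\leq\mu d(x)+C\eta(1+d(x))
\leq\left(\mu+\frac CK+C\eta\right)d(x).
\]
Our order of choosing $\mu$, $K$ and $\kappa_1$ allows us to make this at most
$\frac12\kappa_2d(x)$, and \eqref{noncrit} follows.

Suppose next that $d(x)<K\eta$. For $\kappa_1$ small, $F=\Psi+\eta U$ near $x$.
Assume without loss of generality that Theorem~\ref{plane}(i) holds with $j=1$,
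and write $t_1=t_1(x)$ and $u=\gamma'(t_1)$. Because $\nabla\Phi$ vanishes on
$\Gamma$, we have $\nabla^2\Phi(\gamma(t_1))u=0$, and so
$u^T\nabla\Phi(x')=\calO(\eta^2)$. By Lemma~\ref{valley}(d),
$u^T\nabla_{x'}t_1=1+\calO(\eta)$. Hence
\[
u^T\nabla_{x'}F(x)=\eta v_1+\calO(\eta^2).
\]
For $\kappa_1$ small, this has the sign of $v_1$ and modulus at least $\eta/2$. If
$|t_1|\leq\ell$, then $\|x'\|\leq2N$, and \eqref{noncrit} holds for some $i\leq m$.
Otherwise $|t_1/\eta|>\kappa_Hq$, so that $t_1v_1>0$. In this case $u=e_1$ and
$x_1$ has the sign of $t_1$, so \eqref{noncrit} holds for $i=1$.

\emph{Rescaling.} For $y\in\calF$, let $x_i=8N(y_i-\frac12)$ and
$f(y)=2+\lambda N^{-2}F(x)$, and transform the answers accordingly. If the
constant $\lambda\in(0,1]$ is small enough, \eqref{Fbounds} gives AS.1,
$1\leq f\leq3$ and $\|g\|\leq1$. Then \eqref{err} gives AS.2. For the index $i$ in
\eqref{noncrit} we have $\delta_i(y)\geq\frac14$. There is thus a constant
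$\kappa_3>0$ such that $\|\chi(y)\|>\kappa_3\tau/N$ at all $q$ queried points.

Given $\eps\leq\kappa_3\tau$, we finally let $N$ be the largest power of $1/b$ not
exceeding $\kappa_3\tau/\eps$. Then $\|\chi\|>\eps$ at these points, and
$q\gtrsim\tau^{-1}(\tau/\eps)^\sigma$. This is (i) when $m=3$, and implies (ii)
when $m=2$.
\end{proof}

\section{Conclusions}\label{concl-s}

We have determined the deterministic complexity of nonconvex minimization on a
box of fixed dimension $n\geq6$ when gradients carry relative errors. The
subquadratic complexity known for exact data is reached without any function value
if the relative error is at most $\eps^{4/(n+1)}$. Above that threshold the
complexity is $\Theta(\tau\eps^{-2})$. At any fixed error level, Adagrad with
bounds has the optimal order in $\eps$, although it knows neither $\eps$ nor
$\tau$.

Some questions remain open. For $n=4$ and $n=5$ we have obtained the exponent two
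but not the exact order, and we do not know the exponent for $n=3$. The answers in
Section~\ref{plane-s} depend on the algorithm's queries, so our lower bound does
not cover randomized methods. Nor does it cover independent random errors, which
can be reduced by averaging.

\appendix
\section{Proof of Lemma~\ref{valley}}\label{valley-a}

We write $B(z,R)$ for a closed Euclidean ball. Its \emph{axis} is its diameter
parallel to $e_1$. Let $\Phi_0(x)=x_2^2+\cdots+x_m^2$.

\emph{The basic pattern.} Choose $M$ disjoint balls $B(z_i,b)$ in the open unit
ball, with centres on a grid of spacing $3b$ in $[-\frac12,\frac12]^m$. For $m=3$,
take $b=1/27$ and $M=b^{-2}$. For $m=2$, take $M=\lfloor1/(3b)\rfloor^2$ with $b$
small. Then $Mb>1$, and $\sigma=\log M/\log(1/b)$ is as required.

Choose distinct numbers $p_i\in(-\frac12,\frac12)$. For $a>0$ small, the affine maps
\[
x\mapsto p_ie_1+{\rm diag}(a,1,\ldots,1)(x-z_i)
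\]
send the balls $B(z_i,b)$ onto disjoint ellipsoids in the open unit ball. There is
a diffeomorphism $\Theta$ of $\R^m$ that agrees with the $i$-th map near
$B(z_i,b)$ and is the identity outside a compact subset of the open unit ball.
This is an elementary case of the disc theorem \cite{Pal}. One shrinks the balls
and the ellipsoids to tiny equal balls by truncated linear flows, and translates
the former onto the latter along paths that avoid the other balls, which is
possible since $m\geq2$.

Let $\Phi_1=\Phi_0\circ\Theta$, whose zero set is the smooth curve
$\Gamma_1=\Theta^{-1}(\R e_1)$. Because $\Theta$ and its inverse have bounded
derivatives,
\begin{equation}\label{pattern}
\Phi_1\asymp\dist(\cdot,\Gamma_1)^2,\qquad
\|\nabla\Phi_1\|\asymp\dist(\cdot,\Gamma_1).
\end{equation}
Moreover $\Phi_1=\Phi_0$ near and outside the unit sphere, and
$\Phi_1(x)=\Phi_0(x-z_i)$ near $B(z_i,b)$.

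\emph{Iteration.} Consider the tree of balls with root $B(0,N)$ in which each
$B(z,R)$ with $R>1$ has the children $B(z+Rz_i,bR)$. Define
\[
\Phi(x)=\Phi_0(x)+\sum_{B(z,R)}R^2\,(\Phi_1-\Phi_0)\left(\frac{x-z}R\right),
\]
the sum being over the tree. By induction from the root,
\begin{equation}\label{local}
\Phi(x)=R^2\,\Phi_1\left(\frac{x-z}R\right)
\quad\mbox{if $x\in B(z,R)$ lies in no child of this ball.}
\end{equation}
As $R\geq1$, the second and third derivatives of $\Phi$ are bounded. The zero set
$\Gamma$ is obtained from the line $\R e_1$ by successively replacing the axis of
each ball $B(z,R)$ by the part of $z+R\Gamma_1$ in that ball. It is a smooth curve,
and its unit-speed parametrization has bounded second and third derivatives. Its
length $\Lambda(R)$ in a ball of the tree of radius $R>1$ satisfies
$\Lambda(R)=CR+M\Lambda(bR)$ for a constant $C>0$. Since $Mb>1$, this gives
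$\Lambda(R)\asymp R^\sigma\leq R^2$. Part (b) follows with $\ell=\Lambda(N)/2$.

\emph{Part (a).} The upper bounds hold because $\Phi$ and $\nabla\Phi$ vanish on
$\Gamma$. For the lower bounds, let $x$ be as in \eqref{local}. The points of
$z+R\Gamma_1$ that are not in $\Gamma$ lie on the two rays outside $B(z,R)$ or on
the axes of the children. The end points of these rays and axes belong to $\Gamma$.
The point of either ray closest to $x$ is its end point. As $x$ is outside the
children, its distance to the nearer end of a child's axis is at most $\sqrt2$
times its distance to that axis. Hence
$\dist(x,\Gamma)\leq\sqrt2\dist(x,z+R\Gamma_1)$, and \eqref{pattern} gives the
result. For $x\notin B(0,N)$, the same argument applies with $\Phi_0$, the line
$\R e_1$ and the axis of the root.

\emph{Part (c).} By compactness, there is a $c_0\in(0,b)$, depending only on the
basic pattern, such that the following hold for each ball $B=B(z,R)$ of the tree.
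\begin{itemize}
\item The children of $B$ are more than $c_0R$ away from each other and from the
  boundary of $B$.
\item Within $c_0R$ of a child, or of the boundary of $B$, the curve $z+R\Gamma_1$
  coincides with the line containing the corresponding axis.
\item Two points of $z+R\Gamma_1$ less than $c_0R$ apart are joined on that curve
  by an arc whose length is at most twice their distance.
\end{itemize}
Let $p,p'\in\Gamma\cap B$. If $\|p-p'\|\geq c_0R$, the arc between them has length
at most $\Lambda(R)\lesssim\|p-p'\|^2$. If $p'$ is an end of the axis of $B$ and
$\|p-p'\|<c_0R$, the arc is straight. So (c) holds whenever one point is an end of
the axis of a ball containing the other.

Now let $B$ be the smallest ball of the tree containing both points, and suppose
that $\|p-p'\|<c_0R$. If neither is in a child, the arc of $z+R\Gamma_1$ joining
them is too short to traverse a child. It is thus an arc of $\Gamma$, and (c)
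holds. If $p$ is in a child, then $p'$ is in none and lies on the line containing
that child's axis. Its projection $p''$ on the child is an end of this axis, the arc
from $p'$ to $p''$ is straight, and both $\|p'-p''\|$ and $\|p-p''\|$ are at most
$\|p-p'\|$. The previous paragraph then gives (c). Finally, points outside the root
lie on two straight rays. Part (c) is trivial for two points on the same ray, and
otherwise follows in the same way by projecting on the root.

\emph{Part (d).} By (c), the points of $\Gamma$ within $r_0\leq1$ of $x$ have their
parameters in an interval of length $\calO(r_0)$. For $r_0$ small, the second
derivative of $t\mapsto\|x-\gamma(t)\|^2$ is at least one on this interval. This
gives uniqueness. The remaining claims follow from the implicit function theorem
applied to $(x-\gamma(t))^T\gamma'(t)=0$. \hfill$\Box$

\section{Proof of Lemma~\ref{mask}}\label{mask-a}

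By Lemma~\ref{valley}(a), $\Psi\asymp d^2$, $\|\nabla\Psi\|\asymp d$ and
$\|\nabla^2\Psi\|\lesssim1$. Let $\omega:\R\to[0,1]$ be smooth, supported in
$[\frac12,8]$ and equal to one on $[1,4]$. Set $\omega_j=\omega(4^{-j}\Psi)$. At
each point at most three of these functions are nonzero, $d\asymp2^j$ on the
support of $\omega_j$, and $\|\nabla^l\omega_j\|\lesssim2^{-jl}$ for $l=1,2$. Choose
an integer $j_0$, independent of $N$, such that $\Psi\geq4^{j_0}$ where
$d\geq r_0/2$. For $\nu,\xi\in(0,1]$, define
\[
W(x)=\nu\xi\sum_{j\geq j_0}4^j\omega_j(x)\sum_{i=1}^{2m}\sin\frac{x_i}{\xi2^j}.
\]
Until $\nu$ and $\xi$ have been fixed, implied constants do not depend on them. We
have
\begin{equation}\label{dW}
\partial_iW(x)=\nu\sum_{j\geq j_0}2^j\omega_j(x)\cos\frac{x_i}{\xi2^j}+\calO(\nu\xi d(x))
\end{equation}
and $\|\nabla^2W\|\lesssim1/\xi$. Part (a) thus holds for $\nu$ small, whatever
constant $\xi$ is later chosen. Also, $W=0$ where $\Psi\leq4^{j_0}/2$.

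Let $d(z)\geq r_0/2$, fix $i$, and consider
\[
P(s)=\partial_i\Psi(z)+\nu\sum_{j\geq j_0}2^j\omega_j(z)\cos\frac s{\xi2^j}.
\]
This trigonometric polynomial has a period $\asymp\xi d(z)$ and satisfies
$|P'|\leq3\nu/\xi$. Since $\omega_j(z)=1$ for some $j\geq j_0$, orthogonality shows
that its mean square is $\gtrsim\nu^2d(z)^2$. On each side of
$[z_i-\xi d(z),z_i+\xi d(z)]$, and within $\calO(\xi d(z))$ of $z_i$, there is
therefore an interval of length $\gtrsim\xi d(z)$ on which $|P|\gtrsim\nu d(z)$.

Let $\vartheta_{z,i}$ be a smooth function that rises from zero to one on the left
interval, returns to zero on the right one, and is locally constant elsewhere. We
take its $l$-th derivative to be $\calO((\xi d(z))^{-l})$ for $l=1,2$. Then
$\vartheta_z(x)=\prod_i\vartheta_{z,i}(x_i)$ equals one on $B(z,\xi d(z))$. It is
supported in $B(z,C\xi d(z))$, with $C$ independent of $\nu$ and $\xi$. Assume that
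$C\xi\leq\frac12$. On this ball, \eqref{dW} and the bounds on $\nabla^2\Psi$ and
$\nabla\omega_j$ give
\[
\partial_i(\Psi+W)(x)=P(x_i)+\calO(\xi d(z)).
\]
We now fix $\xi$ small enough compared with $\nu$, and obtain that
\begin{equation}\label{face}
\partial_i\vartheta_z(x)\neq0\quad\mbox{implies}\quad
|\partial_i(\Psi+W)(x)|\gtrsim d(z)\asymp d(x).
\end{equation}

Let $Z$ be a maximal subset of $\{d\geq r_0/2\}$ for which the balls
$B(z,\xi d(z)/4)$ are disjoint. Since $d$ is 1-Lipschitz, the balls $B(z,\xi d(z))$
cover $\{d\geq r_0/2\}$. Comparing volumes shows that the supports of the
$\vartheta_z$, $z\in Z$, form a locally finite family with bounded overlap.
Enumerate $Z$ as $z^1,z^2,\ldots$ and set
\[
\theta_{z^l}=\vartheta_{z^l}\prod_{k<l}(1-\vartheta_{z^k}),\qquad
\theta_0=\prod_k(1-\vartheta_{z^k}).
\]
These functions add up to one and satisfy (c). The function $\theta_0$ vanishes
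where $d\geq r_0/2$ and equals one where $d<r_0/4$, which gives (b). Finally, if
$\partial_i\theta_z(x)\neq0$, then $\partial_i\vartheta_{z'}(x)\neq0$ for some
$z'\in Z$, and (d) follows from \eqref{face}. \hfill$\Box$

\end{document}
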